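\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{The Critical Speed for Continuous-Time Flocking with Local Interaction and Gaussian Initial Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Cucker--Smale model in $\R^d$, $d\ge2$, with a non-increasing Lipschitz interaction function of fixed shape, range $r_n$ and total weight $\kappa_n$. The $n$ agents start independently and uniformly in the unit cube, and we assume $r_n\to0$ and $r_n\ge n^{-1/d}\log^{20}n$. For independent isotropic Gaussian velocities of standard deviation $v_n$ we find the critical speed, including its constant. It is an explicit number $v_n^*$ of order $\kappa_nr_n/\sqrt{\log n}$: if $v_n/v_n^*$ has a finite limit, the probability of flocking tends to one when the limit is below $1$, and to zero when it is above $1$. This is the speed at which a single agent first becomes able to escape through a face, an edge or a corner of the cube. For a common speed and uniformly random headings, flocking holds with high probability at speeds $O(\kappa_nr_n/\sqrt{\log(1/r_n)})$ and fails above a constant multiple of $\kappa_nr_n$.
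\end{abstract}

\section{Introduction}

Birds, fish and insects can settle on a common velocity although no individual directs the group. The models of Reynolds \cite{Rey} and of Vicsek et al.\ \cite{Vic} reproduce this behavior by letting each agent align with those around it, and they have led to a large mathematical literature, see for example \cite{Jad}. In the model of Cucker and Smale \cite{CS} all pairs of agents interact, and flocking occurs from every initial state if the weights decay slowly enough with the distance \cite{CS,HL}.

Much less is known when the interaction has a finite range, because the motion can then break the neighbor graph. Martin et al.\ \cite{Mar} and Morales, Peszek and Tadmor \cite{MPT} gave sufficient conditions for flocking, and exact criteria have been found for some models on the line \cite{HKPZ,JC}. Large populations with random initial states were studied for Vicsek-type models in \cite{TG,CLG}. The work closest to ours is that of Chen and Liu \cite{CL}, who considered a discrete-time Cucker--Smale system with interaction radius $r_n$ and random positions in the unit cube. When the total interaction weight is of order one, they showed under mild conditions that all initial velocities of size at most $cr_n^3/\log n$ lead to flocking, while some of size $O(r_n)$ do not. They asked for the critical speed and for an analysis of the continuous-time model.

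This paper determines the critical speed of the continuous-time model when the initial velocities, like the positions, are random. For Gaussian velocities, total weight $\kappa_n$ and a Lipschitz interaction function, it is
\[
v_n^*=\kappa_nr_n\min_{1\le j\le d}\frac{\beta_j}{\sqrt{2\log(nr_n^j)}},
\]
where $\beta_j$ is an explicit integral, equal to the speed that one agent needs to leave the cube through a face of codimension $j$. We prove flocking below $(1-\varepsilon)v_n^*$, and its failure between $(1+\varepsilon)v_n^*$ and any fixed multiple of $v_n^*$. The radius must tend to zero and exceed the connectivity radius by a power of $\log n$. We know of no earlier sharp threshold of this kind in dimension $d\ge2$. The critical speed in \cite{CL} refers to the worst initial velocities. In our model that speed is $O(\kappa_nr_n^2)$ (Remark \ref{worst}), so no condition on the maximal speed alone can come near $v_n^*$.

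Sufficiency is the harder direction. Below the threshold no single agent escapes at once, but we must also exclude every collective way in which the group could tear during its long relaxation. The random motion exerts a pressure on the boundary, and a direct estimate of the resulting deformation loses a factor $\log(1/r_n)$, which is too much at the critical speed. We avoid the loss with a gradient estimate on the moving neighbor graph. Its proof uses the iteration over scales of Campanato and of Avellaneda and Lin \cite{AL}, first for the displacement and then for the velocity. Gradient estimates on fixed random geometric graphs appear in \cite{CGL,AV}. For necessity we must show that an escape can never be undone. We do so with a convex function of time, in the spirit of Graf's construction in scattering theory \cite{Graf}.

Section \ref{prob} describes the model and Section \ref{main} states the results. Section \ref{calc} computes the escape speeds. Section \ref{proofs} derives the theorems from four lemmas, which are proved in the Appendix, and Section \ref{concl} lists what remains open.

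\section{Problem Statement}\label{prob}

\subsection{A Continuous-Time Flocking Model}

The positions $X_i$ and velocities $V_i$ of $n$ agents in $\R^d$, $d\ge2$, satisfy
\begin{equation}\label{model}
\dot X_i=V_i,\qquad \dot V_i=\sum_{j=1}^nf_n(|X_i-X_j|)(V_j-V_i),\qquad f_n(s)=\frac{\kappa_n}{nr_n^d}\,\phi\Big(\frac s{r_n}\Big).
\end{equation}
Here $\kappa_n>0$ is arbitrary. The fixed function $\phi$ is Lipschitz and non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$. We write $\phi(z)=\phi(|z|)$ for $z\in\R^d$ and normalize $\int_{\R^d}\phi=1$. The system \emph{flocks} if $\max_{i,j}|V_i(t)-V_j(t)|\to0$ as $t\to\infty$.

Since the weights are symmetric and nonnegative, $\sum_i\Phi(V_i)$ is non-increasing for every convex $\Phi$. In particular the mean velocity is conserved and the convex hull of the velocities shrinks.

\subsection{Rescaled Initial States}

We measure lengths in units of $r_n$ and times in units of $1/\kappa_n$. Put
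\[
L=1/r_n,\qquad \Omega=[0,L]^d,\qquad N=nr_n^d,\qquad \lambda=\log L.
\]
The initial states become $a_i=X_i(0)/r_n\in\Omega$ and $\zeta_i=V_i(0)/(\kappa_nr_n)$, and the system becomes
\begin{equation}\label{scaled}
\dot X_i=V_i,\qquad \dot V_i=\frac1N\sum_j\phi(X_i-X_j)(V_j-V_i).
\end{equation}
All proofs use these units. We write $d_i=\frac1N\sum_j\phi(X_i-X_j)$ for the weighted degree and $\bar\zeta=\frac1n\sum_i\zeta_i$.

\subsection{Escape Speeds}

An agent that moves through a uniform population at rest in $\Omega$ obeys
\begin{equation}\label{free}
\ddot x=-\rho(x)\dot x,\qquad \rho(x)=\int_\Omega\phi(x-b)\,db.
\end{equation}
Section \ref{calc} shows that the least speed with which it can escape from near a face of codimension $j$ is
\begin{equation}\label{beta}
\beta_j=\sqrt j\int_{\R^d}\Big(\min_{1\le k\le j}z_k\Big)_+\phi(z)\,dz,\qquad 1\le j\le d.
\end{equation}
The number of agents that start near these faces has order $NL^{d-j}=nr_n^j$.

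\subsection{Notation}

We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in space and time.

For $a\in\Omega$, let $y_k(a)$ be one plus the distance from the $k$th coordinate of $a$ to $\{0,L\}$, and let $y=\min_ky_k$. Set
\[
B_R(a)=\{b\in\Omega:|b-a|\le R\},\qquad Q_R(t,a)=[t-R^2,t]\times B_R(a).
\]
For functions on $\Omega$ put
\[
Du(a)=\sup_{b\in B_1(a)}|u(b)-u(a)|,\qquad \nabla^*\psi(a)=\|\nabla\psi\|_{L^\infty(B_1(a))}.
\]
The diameter of the range of $u$ is $\osc u$. Finally, $\pi:\R^d\to\Omega$ is the map that folds space onto $\Omega$ by reflections in the facets. For a kernel $\Psi$ on $\R^d$, the folded kernel $\Psi^\pi$ is defined by $\int_\Omega\Psi^\pi(x,b)u(b)\,db=\Psi*(u\circ\pi)(x)$.

\section{Main Results}\label{main}

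The following assumptions are in force throughout.

\medskip
A1) The initial positions are independent and uniform in $[0,1]^d$.

A2) $r_n\to0$ and $r_n\ge n^{-1/d}\log^{20}n$.

A3) The initial velocities are independent of one another and of the positions. Their common law, which may depend on $n$, is invariant under orthogonal maps.

\medskip\noindent
We write $\zeta$ for a random vector with the law of $V_i(0)/(\kappa_nr_n)$.

\subsection{Sufficient Conditions for Flocking}

\begin{theorem}\label{suff}
Suppose that for some constants $M,\eta>0$,
\begin{gather}
E|\zeta|^2=O\big(1/\log(1/r_n)\big),\qquad nP(|\zeta|>M)\to0,\label{cold}\\
nr_n^j\,P(|\zeta|>\beta_j-\eta)\to0\quad\text{for }1\le j\le d.\label{noescape}
\end{gather}
Then the system \eqref{model} flocks w.h.p.
\end{theorem}

The proof is in Subsection \ref{psuff}. Condition \eqref{noescape} says only that no agent near the boundary comes close to its escape speed. For the initial states of the Vicsek model we obtain the following special case.

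\begin{corollary}\label{vicsek}
If all agents have speed $v_n=O(\kappa_nr_n/\sqrt{\log(1/r_n)})$ and uniformly random headings, then the system flocks w.h.p.
\end{corollary}

\subsection{Necessary Conditions for Flocking}

Consider velocities $V_i(0)=v_n\xi_i$, where the law of $\xi_i$ is fixed and, for some $0<p\le2$,
\begin{equation}\label{tail}
-\log P(|\xi_i|>s)\sim s^p/p\quad\text{as }s\to\infty.
\end{equation}
The standard Gaussian law has $p=2$. Define
\begin{equation}\label{vstar}
v_n^*=\kappa_nr_n\min_{1\le j\le d}\frac{\beta_j}{\big(p\log(nr_n^j)\big)^{1/p}}.
\end{equation}
Since $\sqrt n\le nr_n\le n$, this has order $\kappa_nr_n(\log n)^{-1/p}$.

\begin{theorem}\label{nec}
{\rm(i)} Under \eqref{tail}, if $1<\liminf v_n/v_n^*\le\limsup v_n/v_n^*<\infty$, then w.h.p.\ the system does not flock.

{\rm(ii)} There is $C=C(d,\phi)$ such that, if all agents have speed $v_n\ge C\kappa_nr_n$ and uniformly random headings, then w.h.p.\ the system does not flock.
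\end{theorem}

The proof is in Subsection \ref{pnec}. Together the two theorems identify the critical speed.

\begin{corollary}\label{critical}
Under \eqref{tail}, suppose that $v_n/v_n^*$ has a finite limit. The probability of flocking tends to $1$ if the limit is less than $1$, and to $0$ if it is greater than $1$.
\end{corollary}

\begin{remark}\label{worst}
The randomness of the velocities is essential. In \eqref{scaled}, cut $\Omega$ into two halves by a plane parallel to a facet, and send the halves apart along its normal with speed $\sigma$. All velocities stay parallel. As in the one-dimensional reduction of \cite{HKPZ}, the momentum exchanged by a pair is then an integral of $\phi/N$ along a line. For a pair across the cut it is at most $C/N$, and it is not positive unless the two agents are initially neighbors. So w.h.p.\ each half loses momentum at most $CNL^{d-1}=Cn/L$, and flocking fails once $\sigma$ is a large multiple of $1/L$. In the original units this speed is $O(\kappa_nr_n^2)$.
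\end{remark}

\section{Calculation of the Escape Speeds}\label{calc}

Fix $M>0$. There is $c_0\in(0,1)$ such that $\rho(x)\ge c_0$ whenever $\dist(x,\Omega)\le1/2$. Put $H=2(M+1)/c_0$. The \emph{type} of $a\in\Omega$, and of an agent starting there, is the number of facets within distance $H+1$ of $a$. For large $L$ it lies in $\{0,\dots,d\}$. Set $\beta_0=\infty$.

\begin{proposition}\label{escape}
Let $x$ solve \eqref{free} with $x(0)=a$ of type $j$ and $|\dot x(0)|=v\le M$.

{\rm(i)} If $v\le\beta_j-\eta$, then $|x(t)-a|\le H$ and $\rho(x(t))\ge c_1$ for all $t$, where $c_1=c_1(d,\phi,M,\eta)>0$.

{\rm(ii)} In all cases $|\dot x(t)|\le(v-\beta_j)_++H/t$ and $|x(t)-a|\le(v-\beta_j)_+t+H$.

{\rm(iii)} Let $j\ge1$ and let the first $j$ coordinates of $a$ vanish. If $\dot x(0)$ has direction $e^{(j)}=-(1,\dots,1,0,\dots,0)/\sqrt j$, with $j$ ones, then $\dot x(t)\cdot e^{(j)}\ge v-\beta_j$ for all $t$.
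\end{proposition}

\begin{proof}
The motion is along a ray, $x=a+s(t)e$ with $|e|=1$, and
\[
\dot s=v-\int_0^s\rho(a+ue)\,du\ge0.
\]
Let $O_j=[0,\infty)^j\times\R^{d-j}$ and
\[
\beta(e)=\int\phi(z)\,\big|\{s>0:z+se\in O_j\}\big|\,dz.
\]
Then $\beta(e^{(j)})=\beta_j$. This is the integral of $\rho$ along the ray in (iii), which proves (iii).

We claim that $\beta(e)\ge\beta_j$ for every $e$. The length in the integrand is homogeneous of degree one in $z$, so replacing $\phi$ by the standard Gaussian density changes $\beta(e)$ by a factor independent of $e$. The new integral is $\int_0^\infty\prod_{k\le j}\bar\Phi(-se_k)\,ds$, where $\bar\Phi$ is the Gaussian tail function. The decreasing function $u\mapsto\log\bar\Phi(\sqrt u)$ is convex, because
\[
s\,\bar\Phi(s)/|\bar\Phi'(s)|=\int_0^\infty \exp\big(-u-u^2/(2s^2)\big)\,du
\]
increases with $s$. Jensen's inequality gives $\prod_{k\le j}\bar\Phi(s|e_k|)\ge\bar\Phi(s/\sqrt j)^j$, and the claim follows.

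The function $\delta(s)=\dist(a+se,\Omega)$ is convex and non-decreasing, with $\delta(0)=0$. If $\delta(H/2)\le1/2$, which includes type $0$, then $s(t)\le H/2$ and $\rho(x(t))\ge c_0$ for all $t$.

Otherwise $\delta(H)\ge1$. Within distance $H+1$ of $a$ the cube agrees with a copy of $O_j$, and $a+O_j\subset O_j$ in the coordinates of that copy. Hence $\int_0^H\rho(a+ue)\,du\ge\beta(e)\ge\beta_j$. In case (i) it follows that $\int_{s(t)}^H\rho(a+ue)\,du\ge\eta$. So $s(t)\le H$, and $\rho\ge\eta/H$ at some later point of the ray. At that point $\delta\le1-c$. Therefore $\delta(s(t))\le1-c$, which bounds $\rho(x(t))$ from below.

For (ii), note that $\dot s\le(v-\beta_j)_+$ when $s\ge H$, and that $\dot s(t)\le s(t)/t$ by concavity.
\end{proof}

\begin{example}
Let $d=2$ and $\phi(s)=\frac3\pi(1-s)_+$, the shape simulated in \cite{CL}. Then $\beta_1=1/(2\pi)$ and $\beta_2=(\sqrt2-1)/(2\pi)$. For Gaussian velocities and $r_n=n^{-b}$ with $0<b<1/2$,
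\[
v_n^*=\frac{\kappa_nr_n}{2\pi\sqrt{2\log n}}\min\Big\{\frac1{\sqrt{1-b}},\ \frac{\sqrt2-1}{\sqrt{1-2b}}\Big\}.
\]
The corners determine the threshold if $b<(6-2\sqrt2)/7\approx0.453$, and the sides determine it for larger $b$.
\end{example}

\section{Proofs of Main Results}\label{proofs}

\subsection{Key Lemmas}

When \eqref{cold} holds we may condition on $\max_i|\zeta_i|\le M$, an event of probability $1-o(1)$. This preserves A3), \eqref{cold} and \eqref{noescape}. We therefore assume $|\zeta|\le M$, so that all speeds are at most $M$ at all times.

The first lemma says that for a bounded time each agent sees the others as a population at rest.

\begin{lemma}\label{short}
Assume \eqref{cold}, and let $x_i$ solve \eqref{free} with initial state $(a_i,\zeta_i)$. For each fixed $T_1$, w.h.p.,
\[
|X_i-x_i|+|V_i-\dot x_i|+|d_i-\rho(x_i)|\le C(T_1)\lambda^{-1/2}\quad\text{for all $i$ and }t\le T_1.
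\]
\end{lemma}

The second lemma describes the state after the individual velocities have been damped. Put
\[
T=(\log\lambda)^2,\qquad g(a)=\lambda^{-0.4}y(a)^{-1}+\lambda^{-4}.
\]

\begin{lemma}\label{restart}
Assume \eqref{cold} and \eqref{noescape}. W.h.p.\ there is a map $\iota:\Omega\to\{1,\dots,n\}$, with all fibres of volume $1/N$, such that $X(t,a)=X_{\iota(a)}(T+t)-t\bar\zeta$ and $V=\partial_tX$ satisfy
\begin{equation}\label{R1}
|X(0,a)-a|\le C,\qquad \rho(X(0,a))\ge c,\qquad |V(0,a)|+\int_{B_1(a)}|X(0,b)-b|\,db\le Cg(a).
\end{equation}
Moreover, there is a matrix $\Pi$ with $|\Pi|\le C/\lambda$ such that, for every Lipschitz $\psi:\Omega\to\R$,
\begin{equation}\label{R2}
\Big|\int_\Omega V(0)\psi-\Pi\int_\Omega\nabla\psi\Big|\le C\int_\Omega g\,\nabla^*\psi.
\end{equation}
\end{lemma}

The term with $\Pi$ is the outward impulse that the random motion has given to the boundary.

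Until the end of Subsection \ref{psuff} we work on the event of Lemma \ref{restart}, and the argument is deterministic. We have $\int_\Omega V=0$, and \eqref{scaled} takes the exact form
\[
\partial_tV=-\cL_tV,\qquad \cL_tu(a)=\int_\Omega w_t(a,b)\big(u(a)-u(b)\big)db,\qquad w_t(a,b)=\phi\big(X(t,a)-X(t,b)\big).
\]
For convex $B\subset\Omega$, let $\cE_B(u)$ be the integral of $|u(b)-u(b')|^2$ over $b,b'\in B$ with $|b-b'|\le1$, and let $\cE=\cE_\Omega$. Cutting segments into $\lceil h\rceil$ equal parts gives
\begin{equation}\label{chain}
\iint_{b,b'\in B,\ |b-b'|\le h}|u(b)-u(b')|^2\le Ch^{d+2}\cE_B(u),\qquad h\ge1.
\end{equation}
Our aim is to show that the deformation stays small, in the sense that
\begin{equation}\label{H}
\int_0^tDV(s,a)\,ds\le\bar m(a):=\lambda^{-0.05}y(a)^{-1/5}+\lambda^{-1/2}\quad\text{for all }a\in\Omega.
\end{equation}
The next lemma is the gradient estimate on the moving graph.

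\begin{lemma}\label{lip}
Suppose that \eqref{H} holds at time $t$ and that $n$ is large.

{\rm(i)} For $s\le t$ we have $w_s(a,b)=0$ if $|a-b|\ge C$, and
\[
c\le\int_\Omega w_s(a,b)\,db\le C,\qquad \int_\Omega u\,\cL_su\ge c\,\cE(u).
\]

{\rm(ii)} For $a\in\Omega$ and $1\le R\le\min\{\sqrt t/4,L/16\}$,
\[
DV(t,a)\le CR^{-1}\osc_{Q_R(t,a)}V.
\]
\end{lemma}

On large scales we compare $\cL_t$ with the operator $\cL^*$ that has weights $w^*=\phi^\pi$. These weights are symmetric, vanish for $|a-b|\ge1$, and equal $\phi(a-b)$ unless $y(a),y(b)\le2$.

\begin{lemma}\label{kernel}
Fix $h\ge1$. Let $\Psi_u$ be the probability density with Fourier transform $\exp(-u(1-\hat\phi(\xi))-h^2|\xi|^2/2)$. Put $K_u=\Psi_u^\pi$ and $J(u,x)=\int_\Omega\nabla_bK_u(x,b)\,db$. Then $\partial_uK_u(x,\cdot)=-\cL^*K_u(x,\cdot)$. If $\ell=\sqrt{u+h^2}\le2L$ and $x,b\in\Omega$, then
\begin{gather*}
|\partial_u^i\nabla_{x,b}^jK_u(x,b)|\le C_{ij}\,\ell^{-d-2i-j}e^{-c|x-b|/\ell},\\
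|\nabla J|\le C\ell^{-2}\sum_k\min\{y_k(x)/\ell,\ell/y_k(x)\},\qquad |\nabla^2J|+|\partial_uJ|\le C\ell^{-3}e^{-cy(x)/\ell}.
\end{gather*}
\end{lemma}

\subsection{Proofs of Theorem \ref{suff} and Corollary \ref{critical}}\label{psuff}

\begin{proof}[Proof of Theorem \ref{suff}]
Define the following functions of $(t,a)$:
\begin{gather*}
\tau=\sqrt{1+t},\qquad \chi=\Big(\frac\tau{\tau+y}\Big)^{1/4},\qquad \mu=\sum_k\min\Big\{\frac{y_k}\tau,\frac\tau{y_k}\Big\}\le C\chi,\\
G=(\lambda^{-0.1}\tau^{-1/4}+\lambda^{-1.6})\chi+\lambda^{-0.9}\mu+\lambda^{-3},\\
m=\lambda^{-0.1}y^{-1/5}+\lambda^{-0.9}\chi+\lambda^{-1.6}\chi\log(2+\tau/y)+\lambda^{-2}.
\end{gather*}
Like $g$ and $\bar m$, they change by a bounded factor when $a$ moves a bounded distance. Since $dt/(1+t)=2\,d\tau/\tau$, direct integration gives
\begin{equation}\label{int}
\int_0^t\frac{G(s,a)}{1+s}\,ds\le Cm(t,a)=o(\bar m(a)),\qquad t\le L^2.
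\end{equation}
We claim that
\begin{equation}\label{boot}
DV(t,a)\le\tau^{-2}G(t,a)\quad\text{for all }a\in\Omega,\ t\le L^2.
\end{equation}
By \eqref{R1} the inequality is strict at $t=0$. By continuity it suffices to assume \eqref{boot} up to time $t$ and deduce $DV(t,a)=o(\tau^{-2}G(t,a))$. Under this assumption \eqref{int} gives \eqref{H}, so Lemma \ref{lip} applies.

\emph{Step 1: $t\le\sqrt{\log\lambda}$.} The weights are bounded and have bounded range, so Gronwall's inequality for $\sup|V|/g$ gives $|V(t,a)|\le Ce^{Ct}g(a)$. This is $o(\tau^{-2}G)$.

\emph{Step 2: $\sqrt{\log\lambda}\le t\le L^2$.} Now $\tau\to\infty$. Fix $a$ and put
\[
\theta=\max\{\tau^{-1/8},\lambda^{-1}\}=o(1),\qquad R=\theta\tau,\qquad h=\theta^2\tau\ge\tau^{3/4}.
\]
By Lemma \ref{lip}(ii) it suffices to show that $\osc_{Q_R(t,a)}V=o(R\tau^{-2}G(t,a))$.

Let $\bar G$ be the value of $(\lambda^{-0.1}\tau^{-1/4}+\lambda^{-0.9})\chi+\lambda^{-3}$ at $(t,a)$. Then
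\begin{equation}\label{slow}
G(s,b)\le C(1+|b-a|/\tau)\,\bar G,\qquad t/2\le s\le t.
\end{equation}
Write $\langle u\rangle_{\ell,x}=\ell^{-d}\int_\Omega u(b)e^{-c|x-b|/\ell}db$. For fixed $c>0$ and $0<q<1$,
\begin{equation}\label{avg}
\langle y^{-q}\rangle_{\ell,x}\le C(\ell+y(x))^{-q},\qquad \ell\ge1.
\end{equation}
By \eqref{R1} and \eqref{int}, the integral of $|w_s-w^*|$ over $B_1(b)\times\Omega$ is at most $C(y^{-1}+g+m)\le C\lambda^{0.1}m(s,b)$. Symmetrizing, we obtain
\begin{equation}\label{flux}
\Big|\int_\Omega\psi\,(\cL_s-\cL^*)V(s)\Big|\le\frac{C\lambda^{0.1}}{1+s}\int_\Omega m(s)\,G(s)\,\nabla^*\psi.
\end{equation}

Take $K_u$ from Lemma \ref{kernel} with the present $h$. For $(t',x)\in Q_R(t,a)$, Duhamel's formula reads
\begin{equation}\label{duh}
\int V(t')K_0(x,\cdot)=\int V(0)K_{t'}(x,\cdot)-\int_0^{t'}\!\!\int K_{t'-s}(x,\cdot)\,(\cL_s-\cL^*)V(s)\,ds.
\end{equation}
We subtract the same identity at $(t,a)$. For $s\le t-2R^2$ and $\ell^2=t-s+h^2$, Lemma \ref{kernel} gives
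\begin{equation}\label{kdiff}
\nabla^*\big(K_{t'-s}(x,\cdot)-K_{t-s}(a,\cdot)\big)(b)\le CR\,\ell^{-d-2}e^{-c|a-b|/\ell}.
\end{equation}
There are four contributions to $V(t',x)-V(t,a)$. We bound each in units of $R\tau^{-2}$, with $\chi,\mu,y,G$ evaluated at $(t,a)$ outside the averages.

(a) \emph{Smoothing.} By \eqref{boot} and \eqref{slow}, the left side of \eqref{duh} differs from $V(t',x)$ by at most $Ch\tau^{-2}\bar G$. The contribution is at most $C\theta\bar G$.

(b) \emph{The initial term.} Lemma \ref{kernel} gives $|J(t',x)-J(t,a)|\le CR\tau^{-2}(\mu+\theta\chi)$. By \eqref{R2}, \eqref{avg} and \eqref{kdiff}, the contribution is at most
\[
C\lambda^{-1}(\mu+\theta\chi)+C\lambda^{-0.4}(\tau+y)^{-1/2}+C\lambda^{-4}\le o(G)+C\theta\bar G.
\]

(c) \emph{Times $s\le t/2$.} Here $\ell$ is comparable to $\tau$. Since $m$ increases with time, \eqref{int}, \eqref{flux} and \eqref{kdiff} bound the contribution by $C\lambda^{0.1}\langle m(t)^2\rangle_{\tau,a}$. We have $\chi\log(2+\tau/y)\le C(\tau/y)^{1/4}$. By \eqref{avg} the contribution is at most
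\[
C\big(\lambda^{-0.1}(\tau+y)^{-2/5}+\lambda^{-1.7}\chi^2+\lambda^{-3.9}\big)=o(G).
\]

(d) \emph{Times $s\ge t/2$.} For $\ell\ge h$ and any centre $x'$, \eqref{avg} and $\tau/h\le\lambda^2$ give
\[
\lambda^{0.1}\langle m(t)\rangle_{\ell,x'}\le C(h^{-1/5}+\lambda^{-0.8})\le C(\theta+\lambda^{-0.8}).
\]
We bound $G(s)$ by \eqref{slow} and absorb the linear factor in the exponential. For $s\le t-2R^2$ we use \eqref{kdiff} and $\int R\ell^{-2}ds\le CR\log(1/\theta)$. For later $s$ we estimate the two kernels separately and use $\int_0^{2R^2}u^{-1/2}du\le CR$. The contribution is at most $C\epsilon_1\bar G$, where $\epsilon_1=(\theta+\lambda^{-0.8})\log(1/\theta)$.

It remains to check that $\epsilon_1\bar G=o(G)$. As $\epsilon_1=o(1)$, only the term $\lambda^{-0.9}\chi$ of $\bar G$ needs attention. For this term,
\[
\lambda^{-0.9}\epsilon_1\le C(\lambda^{-0.9}\tau^{-1/8}+\lambda^{-1.7})\log\lambda=o(\lambda^{-0.1}\tau^{-1/4}+\lambda^{-1.6}),
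\]
because the last sum is at least the geometric mean $\lambda^{-0.85}\tau^{-1/8}$ of its terms. This proves \eqref{boot}.

\emph{Step 3: $t\ge L^2$.} The function $\omega(t)=\osc_\Omega V(t)$ is non-increasing, and \eqref{boot} gives
\[
L\,\omega(L^2/2)\le C(\lambda^{-0.1}L^{-1/4}+\lambda^{-0.9})=o(\min\bar m).
\]
As long as \eqref{H} holds, Lemma \ref{lip}(ii) with $R=L/16$ yields
\begin{equation}\label{late}
DV(t,a)\le CL^{-1}\omega(t-L^2/2).
\end{equation}
Also $\frac d{dt}\int|V|^2\le-cL^{-2}\int|V|^2$, by Lemma \ref{lip}(i) and \eqref{chain}. Averaging over a ball of radius $\delta L$, we find for $k\ge1$ that
\[
\omega(t+kL^2)\le C(\delta+\delta^{-d/2}e^{-ck})\,\omega(t).
\]
Choose $\delta$ and then $k$ to make the factor at most $1/2$. Then $\omega(t)\le Ce^{-ct/L^2}\omega(L^2/2)$, and \eqref{late} gives $\int_{L^2}^tDV\,ds\le CL\,\omega(L^2/2)=o(\min\bar m)$. Together with \eqref{int}, this shows by continuity that \eqref{H} never fails. Hence $\omega(t)\to0$.
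\end{proof}

\begin{proof}[Proof of Corollary \ref{critical}]
If $v_n=O(v_n^*)$, then \eqref{tail} implies \eqref{cold} for large $M$. If the limit is less than $1$ and $\eta$ is small, then \eqref{tail} and \eqref{vstar} give $nr_n^jP(|\zeta|>\beta_j-\eta)\le(nr_n^j)^{-c}\to0$, so Theorem \ref{suff} applies. The other case is Theorem \ref{nec}(i).
\end{proof}

\subsection{Proof of Theorem \ref{nec}}\label{pnec}

Put $\sigma=v_n/(\kappa_nr_n)$.

(i) As just noted, \eqref{cold} holds. It suffices to treat subsequences along which the limits
\[
b_j=\lim\sigma\big(p\log(nr_n^j)\big)^{1/p},\qquad s_0=\lim\sigma^p\log n\in(0,\infty),\qquad \nu=\lim\frac{\log N}{\log n}
\]
exist. By hypothesis $u_*=\max_j(b_j-\beta_j)>0$. For fixed $b>0$, \eqref{tail} gives
\begin{equation}\label{count}
nr_n^jP(|\zeta|>b)=n^{(b_j^p-b^p)/(ps_0)+o(1)}.
\end{equation}

\emph{Step 1: few agents stay fast.} Fix a small $\eta<u_*/14$, and put $u_0=u_*-6\eta$ and $T_1=(H+1)/\eta$. Call an agent of type $j\ge1$ \emph{fast} if its initial speed exceeds $\beta_j+u_*-7\eta$. By \eqref{count}, the expected number of fast agents is $o(k)$, where $k=n^{C\eta}$. Given its position, an agent is fast with probability at most $n^{-c}$. These constants $c,C$ do not depend on $\eta$.

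Let $j$ attain $u_*$, and set $z_l=X_l\cdot e^{(j)}$ and $u_l=V_l\cdot e^{(j)}$, so that $z_l(0)\le0$. By Proposition \ref{escape}(ii) and Lemma \ref{short}, w.h.p.\ every agent that is not fast has $u_l(T_1)\le u_0$ and $z_l(T_1)\le u_0T_1$. The sum $\sum_l(u_l-u_0)_+$ is non-increasing, so it is at most $Mk$ after time $T_1$. Integration gives
\begin{equation}\label{few}
\sum_l(z_l(t)-u_0t)_+\le Mkt,\qquad t\ge T_1.
\end{equation}

\emph{Step 2: one agent stays ahead for a long time.} Consider the initial states in Proposition \ref{escape}(iii) with $v=b_j$. For fixed small $\delta>0$, the number of agents of type $j$ that start within $\delta$ of such a state is binomial. Its mean tends to infinity by \eqref{count} and A3). By continuous dependence in \eqref{free} and Lemma \ref{short}, w.h.p.\ some fast agent $i$ has
\[
u_i(T_1)\ge u_0+5\eta,\qquad z_i(T_1)\ge(u_0+5\eta)T_1.
\]
We claim that, if $\eta$ is small enough, then w.h.p.
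\begin{equation}\label{ahead}
z_i(t_1)\ge(u_0+4\eta)t_1,\qquad\text{where }t_1=k^3.
\end{equation}

Suppose first that $\nu>0$. As long as $u_i\ge u_0+4\eta$, all neighbors of $i$ have $z_l\ge(u_0+\eta)t$. By \eqref{few} there are at most $Mk/\eta$ of them. Up to time $t_1$ they change $u_i$ by $O(k^4/N)$, which tends to zero for small $\eta$.

Suppose now that $\nu=0$. The expected number of pairs of fast agents that start within distance $t_1^{d+4}$ of each other is $O(kNt_1^{d(d+4)}n^{-c})$. This tends to zero for small $\eta$, so we may assume that there is no such pair. Until time $t_1$, interacting agents have initial distance at most $3Mt_1$, and so all degrees are at most $Ct_1^d$. Let $q_m(t)$ be the maximum of $(u_l-u_0)_+$ over $l\ne i$ with $|a_l-a_i|\le3mMt_1$. As long as $i$ has had no neighbor since time $T_1$,
\[
q_m(t)\le Ct_1^d\int_{T_1}^tq_{m+1}(s)\,ds,\qquad m\le t_1^{d+2}.
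\]
Iterating up to $m=\lfloor t_1^{d+2}\rfloor$ gives $q_1\le M(Ct_1^{d+1})^m/m!=o(1)$. Thus every agent that could reach $i$ satisfies $z_l\le(u_0+\eta)t\le z_i-4$. Agent $i$ therefore remains isolated, and \eqref{ahead} follows.

\emph{Step 3: the separation is permanent.} Put $k_1=\lceil Mk/\eta\rceil$ and $\hat z_l=z_l-(u_0+2\eta)t$, and define
\[
F(t)=\max_{|A|\le k_1}\Big(\sum_{l\in A}\hat z_l(t)+|A|^2\Big)\ge0,
\]
where $A$ ranges over sets of agents, including the empty set. Let $t\ge t_0=2k_1/\eta$. By \eqref{few}, a set of size $k_1$ has value at most $k_1(k_1-\eta t)<0$. A maximizing set $A$ therefore has $|A|<k_1$. Removing an agent $l\in A$ or adding an agent $l'\notin A$ cannot increase its value, so
\[
\hat z_l+2|A|-1\ge0\ge\hat z_{l'}+2|A|+1.
\]
Hence $z_l-z_{l'}\ge2$. Near time $t$ the set $A$ does not interact with its complement, so its momentum is constant and its value is an affine function of time. Thus at every $t>t_0$ the continuous function $F$ is locally touched from below by an affine function. It follows that $F$ is convex on $[t_0,\infty)$.

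By \eqref{few} and \eqref{ahead}, $F(t_0)=O(k^2)$ and $F(t_1)\ge\eta k^3$. Convexity forces $F(t)\to\infty$. If the system flocked, every $u_l$ would tend to $\bar\zeta\cdot e^{(j)}$, which is less than $u_0$ w.h.p., and $F$ would eventually vanish. This proves (i).

\medskip
(ii) We use a virial identity in the frame of the centre of mass. Define
\[
I=\frac12\sum_i|X_i|^2,\qquad Y=\dot I-\frac1{2N}\sum_{i,j}\int_{|X_i-X_j|}^\infty s\phi(s)\,ds\le\dot I.
\]
Differentiation gives $\dot Y=\sum_i|V_i|^2$.

W.h.p.\ every unit ball initially contains at most $CN$ agents, and $|\bar\zeta|=o(\sigma)$. The variable $\dot I(0)$ has mean zero and variance $O(nL^2\sigma^2)=o(n^2\sigma^2)$. Hence w.h.p.\ $Y(0)\ge-Cn-o(n\sigma)$. Until time $1/\sigma$ each agent moves a bounded distance, so the degrees are bounded and each velocity changes by at most $C$. If $\sigma$ exceeds a large constant, we get $Y(1/\sigma)\ge Y(0)+n\sigma/4>0$.

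After that time $\dot I\ge Y>0$, and the Cauchy--Schwarz inequality gives $\dot Y\ge\dot I^2/(2I)\ge Y\dot I/(2I)$. So $Y^2/I$ is non-decreasing. Since $\sum_i|V_i|^2\ge Y^2/(2I)$, the system does not flock. \qed

\section{Concluding Remarks}\label{concl}

For Gaussian initial velocities, and under A1)--A3), the critical speed of the $n$-agent system \eqref{model} is decided by a one-agent problem: the group flocks up to the speed at which one of its members can leave through the boundary. Several questions are left open. We have not treated the discrete-time model of \cite{CL}, nor Gaussian velocities with $v_n/v_n^*\to\infty$. For radii of the order of the connectivity radius, large deviations of the local density should lower the escape speeds, and we expect a different constant. For a common speed, Corollary \ref{vicsek} and Theorem \ref{nec}(ii) differ by a factor $\sqrt{\log(1/r_n)}$.

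\section*{Appendix}

\subsection*{Sampling Estimates}

Put $\epsilon=\lambda^{-6}$. By A2) and $\lambda\le\log n$, we have $(\log n)/N=o(\epsilon^{2d+2})$. The following three statements hold w.h.p.

\medskip
(S1) For every Lipschitz $F$ on $\Omega\times\{|\zeta|\le M\}$,
\[
\Big|\frac1N\sum_iF(a_i,\zeta_i)-\int_\Omega EF(a,\zeta)\,da\Big|\le C\epsilon\int_\Omega\|F\|_a\,da,
\]
where $\|F\|_a$ is the supremum plus the Lipschitz constant of $F$ on $B_1(a)\times\{|\zeta|\le M\}$. In particular, a unit ball contains at most $CN$ of the points $a_i$, and the sum of $|\zeta_i|$ over them is at most $CN\lambda^{-1/2}$.

To see this, divide $\Omega$ into congruent cubes of diameter in $[1/2,1]$. Divide the part of phase space above each cube into $O(\epsilon^{-2d})$ cells of diameter at most $\epsilon$. By Bernstein's inequality and a union bound, the count in every cell of mean $Nq$ deviates by at most $C(\sqrt{Nq\log n}+\log n)$. By the Cauchy--Schwarz inequality, the deviations above one cube sum to at most $\epsilon N$. Now approximate $F$ by a constant on each cell.

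\medskip
(S2) We have $|\bar\zeta|\le\epsilon$, and for every Lipschitz $\psi$,
\[
\Big|\frac1N\sum_i\zeta_i\psi(a_i)-\bar\zeta\int_\Omega\psi\Big|\le C\lambda^{-5}\int_\Omega\nabla^*\psi.
\]
Indeed, since $d\ge2$, Bernstein's inequality gives $|\frac1N\sum_{a_i\in Q}\zeta_i|\le\epsilon s^{d-1}$ for all dyadic subcubes $Q$ of $\Omega$ with side $s\ge\epsilon$. The means of $\psi$ on $Q$ and on its parent $Q'$ differ by at most $Cs^{1-d}\int_{Q'}|\nabla\psi|$. Telescope over the $O(\lambda)$ generations. The remainder at the finest generation is at most $C\epsilon\int\nabla^*\psi$.

\medskip
(S3) There is a map $\iota:\Omega\to\{1,\dots,n\}$, with fibres of volume $1/N$, such that $|a'_{\iota(a)}-a|\le\epsilon$ for all $a$, where $a_i'=\pi(a_i+\zeta_i)$.

The points $a_i'$ are independent and uniform in $\Omega$, because the law of $\zeta$ is invariant under coordinate reflections. By \cite[Theorem 1.1 and Section 1.3]{GS}, for $n$ independent uniform points in the unit cube there is w.h.p.\ a map that pushes Lebesgue measure to their empirical measure and moves points by at most $C(\log n)^{3/4}n^{-1/d}$. After rescaling, this distance is less than $\epsilon$.

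\medskip
We also need a deterministic formula. If $k$ is bounded and supported in a fixed ball, then writing $\psi(a)-\psi(b)$ as an integral along the segment gives
\begin{equation}\label{green}
\iint_{\Omega^2}k(a-b)\big(\psi(a)-\psi(b)\big)=\int k(z)\Big(z\cdot\int_\Omega\nabla\psi\Big)dz+O\Big(\|k\|_\infty\int_{\{y\le C\}}|\nabla\psi|\Big).
\end{equation}

\subsection*{Proof of Lemma \ref{short}}

Up to time $T_1$, interacting agents have bounded initial distance, so the degrees are bounded. Let $q(t)=\sup_a\frac1N\sum_{a_j\in B_1(a)}|V_j(t)|$. By (S1) and \eqref{scaled}, $q(t)\le C\lambda^{-1/2}+C\int_0^tq$, so $q\le C\lambda^{-1/2}$. The local averages of $|X_j-a_j|$ then obey the same bound. By (S1),
\[
d_i=\rho(X_i)+O(\lambda^{-1/2}),\qquad \dot V_i=-\rho(X_i)V_i+O(\lambda^{-1/2}).
\]
The function $\rho$ is Lipschitz uniformly in $L$, and Gronwall's inequality completes the proof. \qed

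\subsection*{Proof of Lemma \ref{restart}}

\emph{Step 1: all agents are stopped.} By \eqref{noescape}, w.h.p.\ Proposition \ref{escape}(i) applies to every agent. Thus $|\dot x_i(t)|\le|\zeta_i|e^{-c_1t}$. Apply Lemma \ref{short} with a large constant $T_1$. At that time $|X_i-a_i|\le H+1$. Hence there is $\delta>0$, independent of $T_1$, such that $d_i$ and $\rho(X_i)$ lie in $[c_1/2,C]$ as long as all agents stay within $\delta$ of their positions at time $T_1$.

During this period let $\dot\Theta_i=-d_i\Theta_i$ with $\Theta_i(T_1)=V_i(T_1)$. The difference $V_i-\Theta_i$ starts from zero and solves the velocity equation with the source
\[
\frac1N\sum_j\phi(X_i-X_j)\Theta_j=O\big(\lambda^{-1/2}e^{-c_1(t-T_1)/2}\big).
\]
By the maximum principle the difference is $O(\lambda^{-1/2})$. Therefore
\begin{equation}\label{damp}
|V_i(t)|\le|\zeta_i|e^{-c_1t/2}+C\lambda^{-1/2}.
\end{equation}
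If $T_1$ is large, the integral of this bound over $[T_1,T]$ is less than $\delta$. So \eqref{damp} holds on all of $[0,T]$. On this interval $\rho(X_i)\ge c$ and $|X_i-a_i|\le C|\zeta_i|+CT\lambda^{-1/2}$.

\emph{Step 2: the interior.} Put $\bar X_i=a_i+(1-e^{-t})\zeta_i$ and $W_i=V_i-e^{-t}\zeta_i$, so that $X_i-\bar X_i=\int_0^tW_i$. Then
\[
\dot W_i=\frac1N\sum_j\phi(X_i-X_j)(W_j-W_i)+e^{-t}\Xi_i,\qquad \Xi_i=\zeta_i+\frac1N\sum_j\phi(X_i-X_j)(\zeta_j-\zeta_i).
\]
The vectors $\Xi_i$ are bounded. For $y(a_i)\ge C$, replace $X$ by $\bar X$ in $\Xi_i$ and use (S1). The resulting integral cancels $\zeta_i$, since $\int\phi=1$ and $E\zeta=0$. Thus for all $i$,
\[
|\Xi_i|\le C\Big(\epsilon+e^{-y(a_i)}+\max_{|a_j-a_i|\le C}\int_0^t|W_j|\Big).
\]
Let $\dot q=Ce^{-t}(1+tq)$ with $q(0)=1$, so that $q$ is bounded. For a large constant $\Lambda$, the function $\epsilon q(t)+e^{\Lambda t-y(a_i)}$ is a supersolution of the resulting inequalities for $|W_i|$. Consequently
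\begin{equation}\label{bulk}
|W_i|+|X_i-\bar X_i|\le C\epsilon T\qquad\text{if }y(a_i)\ge T^2\text{ and }t\le T.
\end{equation}
For these agents $|V_i(T)|+|X_i(T)-a_i'|\le C\epsilon T\le\lambda^{-4}$. For the other agents we use Step 1, (S1) and $T^3\lambda^{-1/2}\le\lambda^{-0.4}$. With $\iota$ from (S3), this proves \eqref{R1}.

\emph{Step 3: the momentum.} Let $\approx$ denote equality up to $C\int g\,\nabla^*\psi$. By \eqref{R1} and $|a_{\iota(a)}-a|\le C$,
\[
\int V(0)\psi\approx\frac1N\sum_iV_i(T)\psi(a_i)-\bar\zeta\int\psi.
\]
By \eqref{scaled} and (S2), this is in turn
\[
\approx\int_0^T\frac1{N^2}\sum_{i,j}\phi(X_i-X_j)\,V_j\,\big(\psi(a_i)-\psi(a_j)\big)\,dt.
\]
We replace $X$ by $\bar X$ and $V_j$ by $e^{-t}\zeta_j$. By \eqref{bulk}, the error from interior pairs is at most $C\epsilon T^2\int\nabla^*\psi$. By \eqref{damp}, the other pairs contribute at most $CT\lambda^{-1/2}\int_{\{y\le2T^2\}}\nabla^*\psi$, both before and after the replacement. Applying (S1) in $i$ and then in $j$, we arrive at the left side of \eqref{green} with
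\[
k(z)=\int_0^Te^{-t}E\big[\phi\big(z+(1-e^{-t})(\zeta-\zeta')\big)\,\zeta'\big]\,dt,
\]
where $\zeta'$ is an independent copy of $\zeta$. Since $\phi$ is Lipschitz and $E\zeta'=0$, we have $|k|\le CE|\zeta|^2\le C/\lambda$. Now \eqref{green} gives \eqref{R2} with $\Pi=\int k(z)z^{\mathsf T}dz$. \qed

\subsection*{Proof of Lemma \ref{lip}}

Put $U(s)=X(s)-X(0)$. By \eqref{H}, $|U(s,a)-U(s,b)|\le o(1)(1+|a-b|)$.

(i) Together with \eqref{R1}, this bounds the range of $w_s$ and gives $\int w_s(a,b)\,db=\rho(X(0,a))+o(1)$.

For the last inequality, divide $\Omega$ into congruent cubes $q$ of diameter in $[1/8,1/4]$. Call $b$ good if $|X(0,b)-b|\le1/8$. By \eqref{R1}, all but a fraction $o(1)$ of each cube is good. Good points in equal or adjacent cubes have weight at least $c$. Let $u_q$ be the mean of $u$ on the good part of $q$. Then $C\int u\,\cL_su$ bounds the sum of the variances of $u$ on the good parts, and also the sum of $|u_q-u_{q'}|^2$ over adjacent cubes. Every $a\in q$ has total weight at least $c$ to the good points, so
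\[
|u(a)-u_q|^2\le C\int_{\rm good}w_s(a,b)\big(|u(a)-u(b)|^2+|u(b)-u_q|^2\big)db.
\]
Integrating and summing gives $\sum_q\int_q|u-u_q|^2\le C\int u\,\cL_su$, and hence $\cE(u)\le C\int u\,\cL_su$.

\medskip
(ii) All balls and cylinders are centred at $(t,a)$. Define
\begin{gather*}
\|u\|_R^2=R^{-d-2}\int_{Q_R}|u|^2,\qquad [u]_R^2=R^{-d-2}\int_{t-R^2}^t\cE_{B_R}(u(s))\,ds,\\
\|S\|_{*,R}^2=R^{-d-2}\int_{t-R^2}^t\sup\Big\{\Big|\int S(s)\psi\Big|^2:\ \operatorname{supp}\psi\subset B_R,\ \cE(\psi)\le1\Big\}ds.
\end{gather*}
Let $\mathcal I(R)=\{k:y_k(a)\le2R\}$ index the nearby facets, and let $\gamma=\frac12\int z_1^2\phi(z)\,dz$.

In Steps 1--4, $u$ is a scalar solution of $\partial_su+\cL_su=S$. The weights are either the true weights $w_s$ or the frozen weights $w_0$. The radii lie between a large constant $R_*$ and $\min\{\sqrt t,L/4\}$. Affine functions depend on space only.

\emph{Step 1: the energy inequality.} Take a cutoff $\varphi$ that equals $1$ on $Q_{R/2}$ and vanishes outside $Q_{3R/4}$, with $|\nabla\varphi|^2+|\partial_s\varphi|\le CR^{-2}$. Test the equation with $\varphi^2u$. With primes denoting values at a second point,
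\[
(u-u')(\varphi^2u-\varphi'^2u')=(\varphi u-\varphi'u')^2-(\varphi-\varphi')^2uu'.
\]
Also $\cE(\varphi^2u)\le2\cE(\varphi u)+CR^{-2}\int_{B_R}u^2$. Part (i) and Young's inequality give
\begin{equation}\label{cacc}
[u]_{R/2}\le C\big(R^{-1}\|u\|_R+\|S\|_{*,R}\big).
\end{equation}

\emph{Step 2: affine approximation.} We claim that for each small $\vartheta>0$ there are $C_1\ge1$ and $R_*$ with the following property for large $n$. If $Z=R^{-1}\|u\|_R+C_1\|S\|_{*,R}$, then some affine function $\alpha$ satisfies
\begin{equation}\label{affine}
|\nabla\alpha|\le CZ,\qquad \partial_k\alpha=0\ \text{ for }k\in\mathcal I(\vartheta R),\qquad \|u-\alpha\|_{\vartheta R}\le C\vartheta^2RZ,
\end{equation}
where $C$ does not depend on $\vartheta$.

Put $\delta=\vartheta^{2+(d+2)/2}$. Let $\tilde u$ be the convolution of $u\circ\pi$ with a smooth radial mollifier of radius $\delta R\ge1$. By \eqref{chain} and \eqref{cacc}, $\|u-\tilde u\|_{R/4}\le C\delta RZ$. If $\psi_x$ is the folded mollifier centred at $x\in\R^d$, then
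\[
\partial_s\tilde u(x)=(\phi*\tilde u-\tilde u)(x)-\int\psi_x(\cL_s-\cL^*)u+\int\psi_xS.
\]
We take root mean squares over $|x-a|\le R/4$ and $t-R^2/16\le s\le t$. By Taylor's formula, the first term differs from $\gamma\Delta\tilde u$ by at most $C(\delta)R^{-2}Z$. By \eqref{R1} and \eqref{H},
\[
R^{-d}\iint_{B_R^2}|w_s-w^*|^2\le C/R+o(1).
\]
Hence \eqref{cacc} bounds the second term by $C(\delta)R^{-1}(R^{-1/2}+o(1))Z$. The third term is at most $C(\delta)R^{-1}Z/C_1$. For large $C_1$, $R_*$ and $n$, the root mean square of $(\partial_s-\gamma\Delta)\tilde u$ is therefore at most $\delta Z/R$.

Let $a'$ be the projection of $a$ onto the intersection of the nearby facets indexed by $\mathcal I(\vartheta R)$, so that $|a-a'|\le C\vartheta R$. On the cylinder in $\R\times\R^d$ of radius $R/8$ at $(t,a')$, let $v$ solve $\partial_sv=\gamma\Delta v$ with the parabolic boundary values of $\tilde u$. By the energy estimate for the heat equation, the root mean square of $\tilde u-v$ is at most $C\delta RZ$. Like $\tilde u$, the function $v$ is even across those facets. Let $\alpha$ be its first-order spatial Taylor polynomial at $(t,a')$. The interior derivative estimates for the heat equation and the choice of $\delta$ give \eqref{affine}.

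\emph{Step 3: affine functions are almost solutions.} For a matrix $A$ with $|A-I|\le1/2$, put
\[
\mathsf a(A)=\frac1{2\gamma}\int\phi(Az)zz^{\mathsf T}dz,\qquad \Delta(A,R)^2=R^{-d-2}\int_{t-R^2}^t\iint_{B_{2R}^2}|w_s(b,b')-\phi(A(b-b'))|^2.
\]
The map $\mathsf a$ is Lipschitz and $\mathsf a(I)=I$. Call an affine function $\alpha$ \emph{adapted} to $(A,R)$ if $(\mathsf a(A)\nabla\alpha)_k=0$ for all $k\in\mathcal I(R)$. We claim that in this case
\begin{equation}\label{resid}
\|\cL\alpha\|_{*,R}\le C\big(R^{-1/2}+\Delta(A,R)\big)|\nabla\alpha|.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{chain}, it suffices to treat the operator $\cL^A$ with weights $\phi(A(b-b'))$. Let $\psi$ be a test function as in the definition of $\|\cdot\|_{*,R}$, and let $\tilde\psi$ be the mollification of $\psi\circ\pi$ at radius one. By \eqref{chain},
\begin{equation}\label{moll}
\|\psi-\tilde\psi\|_{L^2(\Omega)}+\|\nabla^*\tilde\psi\|_{L^2(\Omega)}\le C.
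\end{equation}
The function $\cL^A\alpha$ is $O(|\nabla\alpha|)$ and vanishes where $y>3$. Replacing $\psi$ by $\tilde\psi$ therefore costs $O(R^{(d-1)/2}|\nabla\alpha|)$. By \eqref{green}, up to an error of the same size,
\[
\int\tilde\psi\,\cL^A\alpha=\gamma\,\mathsf a(A)\nabla\alpha\cdot\int_\Omega\nabla\tilde\psi.
\]
The right side is zero, since $\int_\Omega\partial_k\tilde\psi=0$ for $k\notin\mathcal I(R)$. This proves \eqref{resid}.

\emph{Step 4: iteration.} Let $R_l=\vartheta^lR$ for $0\le l\le l_*$, where $R_{l_*}\ge R_*$. Suppose that matrices $A_l=I+o(1)$ are given, with $A_{l_*+1}=A_{l_*}$, and that
\begin{equation}\label{dini}
\sum_l\omega_l\le C,\qquad\text{where }\omega_l=R_l^{-1/2}+\Delta(A_l,R_l)+|A_{l+1}-A_l|.
\end{equation}
Let $\alpha_l$ minimize $\|u-\alpha\|_{R_l}$ among the affine functions adapted to $(A_l,R_l)$. Put $E_l=R_l^{-1}\|u-\alpha_l\|_{R_l}$ and $S_l=\|S\|_{*,R_l}$.

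Apply Step 2 to $u-\alpha_l$, whose source is $S-\cL\alpha_l$. By \eqref{resid}, $Z\le E_l+C_1(S_l+C\omega_l|\nabla\alpha_l|)$. The resulting function $\alpha_l+\alpha$ becomes adapted to $(A_{l+1},R_{l+1})$ after its gradient is changed by at most $C\omega_l|\nabla\alpha_l|+o(1)Z$. Fixing $\vartheta$ small, we get
\[
E_{l+1}\le\tfrac12E_l+C(S_l+\omega_l|\nabla\alpha_l|),\qquad |\nabla\alpha_{l+1}-\nabla\alpha_l|\le C(E_l+E_{l+1}).
\]
The second inequality follows by comparing the two functions on $Q_{R_{l+1}}$. Summation, \eqref{dini} and the discrete Gronwall inequality yield
\begin{equation}\label{iter}
\sum_lE_l+\sum_l|\nabla\alpha_{l+1}-\nabla\alpha_l|+\max_l|\nabla\alpha_l|\le C\Big(R^{-1}\inf_{\bar u\in\R}\|u-\bar u\|_R+\sum_lS_l\Big).
\end{equation}

\emph{Step 5: the displacement.} Now let $R$ be as in the lemma. The assertion is trivial for $R\le R_*$, so assume $R>R_*$ and take $l_*$ maximal. Note that $l_*\le C\lambda$. The displacement solves an equation with frozen weights:
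\[
\partial_sU+\cL_0U=S,\qquad S(s)=V(0)-\int_0^s(\cL_{s'}-\cL_0)V(s')\,ds'.
\]
By \eqref{H},
\[
\int_0^t|w_{s'}-w_0|(b,b')\,|V(s',b)-V(s',b')|\,ds'\le C\bar m(b)^2\le C\big(y(b)^{-2/5}+\lambda^{-1}\big).
\]
For the term $V(0)$, write a test function as $(\psi-\tilde\psi)+\tilde\psi$ and use \eqref{R1}, \eqref{R2} and \eqref{moll}. Together these give, at every radius $R'$ in our range,
\[
\|S\|_{*,R'}\le C(R'^{-2/5}+\lambda^{-1}).
\]
For the frozen weights, \eqref{R1} gives $\Delta(I,R')\le C(R'^{-1/4}+\lambda^{-2})$. Both bounds have bounded sums over the $O(\lambda)$ radii $4R_l$.

Next, $\osc_{Q_{4R}}U\le CR$. Indeed, the spatial oscillation is $o(R)$. If $\psi$ is a smooth bump of integral one at scale $R$, then \eqref{R2}, \eqref{H} and $V(s)=V(0)-\int_0^s\cL_{s'}V\,ds'$ give $|\int V(s)\psi|\le C/R$. So $\int U\psi$ varies by at most $CR$ during a time $16R^2$.

We can therefore apply Step 4 to each component of $U$, with the frozen weights, the radii $4R_l$ and all matrices equal to $I$. The right side of \eqref{iter} is bounded. Let $\alpha_l$ be the resulting vector-valued affine functions. By \eqref{cacc} and \eqref{resid},
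\[
\sum_l[U-\alpha_l]_{2R_l}+\sum_l|\nabla\alpha_{l+1}-\nabla\alpha_l|\le C.
\]
Moreover $\nabla\alpha_l=o(1)$. This holds because $\alpha_l$ is the orthogonal projection of a time average of $U$, whose oscillation is $o(R_l)$, onto a space that contains the constants.

\emph{Step 6: the velocity.} Put $A_l=I+\nabla\alpha_l$. Then $|w_s(b,b')-\phi(A_l(b-b'))|$ vanishes for $|b-b'|\ge C$, and otherwise it is at most a constant times
\[
|X(0,b)-b|+|X(0,b')-b'|+|(U-\alpha_l)(s,b)-(U-\alpha_l)(s,b')|.
\]
So for the true weights $\Delta(A_l,R_l)\le C(R_l^{-1/4}+\lambda^{-2}+[U-\alpha_l]_{2R_l})$, and \eqref{dini} holds.

Apply Step 4 to $V$, with $S=0$, and put $Z_0=R^{-1}\osc_{Q_R}V$. By \eqref{iter} there are constant vectors $\bar v_l$ with $\|V-\bar v_l\|_{R_l}\le CR_lZ_0$. Consecutive ones differ by at most $CR_lZ_0$. Hence $\bar v=\bar v_{l_*}$ satisfies $\|V-\bar v\|_{R_l}\le CR_lZ_0$ for all $l$. For $b\in B_1$, the equation and the lower bound on the degree give
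\begin{align*}
|V(t,b)-\bar v|&\le Ce^{-cR^2}RZ_0+C\int_{t-R^2}^te^{-c(t-s)}\int_{B_{R_*}}|V(s)-\bar v|\,ds\\
&\le CZ_0+CZ_0\sum_{l<l_*}e^{-cR_{l+1}^2}R_l^{d+3}\le CZ_0.
\end{align*}
Thus $DV(t,a)\le CZ_0$. \qed

\subsection*{Proof of Lemma \ref{kernel}}

The evolution equation follows from $\partial_u\Psi_u=\phi*\Psi_u-\Psi_u$ and reflection symmetry. For $\xi,\xi'\in\R^d$ with $|\xi'|\le1$,
\[
\operatorname{Re}\big(1-\hat\phi(\xi+\mathrm i\xi')\big)\ge c\min\{|\xi|^2,1\}-C|\xi'|^2,\qquad |1-\hat\phi(\xi+\mathrm i\xi')|\le C(|\xi|^2+|\xi'|^2).
\]
Shift the contour in the Fourier inversion formula by an imaginary vector of length $1/\ell$ parallel to $x$. This gives
\[
|\partial_u^i\nabla^j\Psi_u(x)|\le C_{ij}\,\ell^{-d-2i-j}e^{-|x|/\ell}.
\]
No reflected image of $b$ is closer to $x\in\Omega$ than $b$ itself, and $\ell\le2L$. Summing over the images proves the bound on $K_u$.

Let $\Psi_u^1$ be the one-dimensional marginal of $\Psi_u$. It is even and obeys the same bounds with $d=1$. Integration by parts gives
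\[
J_k(u,x)=2\sum_{m\in\mathbb Z}(-1)^{m+1}\Psi_u^1(x_k-mL).
\]
Hence $|\partial_u^i\nabla^jJ_k|\le C\ell^{-1-2i-j}e^{-cy_k(x)/\ell}$. The function $J_k$ depends only on $u$ and $x_k$, and it is even about $x_k=0$ and $x_k=L$. Its gradient vanishes there, so also $|\nabla J_k|\le C\ell^{-3}y_k(x)$. The stated bounds follow. \qed

\end{document}
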